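# Order-Constrained Causality Measures for Multivariate Time Series: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all measures of directional dependence that satisfy four axioms: causes precede their effects, degrading the source does not increase its influence, deforming the source's clock cannot increase influence in both directions at once, and independent systems add. On finite-length time series with finite mutual information, the only solutions are the nonnegative multiples of directed information, the cumulative form of transfer entropy. No chain rule, functional form, continuity or measurability is assumed. On Gaussian series with linear processing, the solutions are the mixtures of a one-parameter family of spectral measures, and the mixture is unique. The family contains Geweke's measure, the Pierce–Haugh cross-correlation measure and an integer-valued rank measure. Only Geweke's extends to arbitrary distributions. Apart from the rank measure, the family is generated by one nonnegative spectral shift function, which vanishes exactly under Granger noncausality.

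## 1 Introduction

Directional dependence between time series is quantified in several competing ways. Geweke [12], following Granger [13], compares prediction error variances. Pierce and Haugh [24] correlate separately prewhitened series. Directed information [20, 21] and transfer entropy [26] use conditional mutual information. These measures and their many variants rank systems differently, and one would like to know which choices are forced by the meaning of directional influence.

Rodriguez Dominguez [25] proposes to read direction from the response of dependence to order-preserving temporal deformations of the source, and to single out a spectral diagnostic by axioms. The characterization stated there leaves the spectral functional free, and it does not hold as stated (Remark 3.6). We show that deforming the source's clock nevertheless leads to a uniqueness theorem. The theorem determines the functional as well, and it needs no second-order restriction.

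A deformation changes which observations count as earlier, but leaves their joint law alone. It may therefore move dependence from one direction to the other, and it should not increase both. We combine this requirement with temporal precedence, data processing and additivity. Only additivity refers to a numerical scale.

Our first result, Theorem 3.1, is that these axioms force directed information, for observations with values in arbitrary standard Borel spaces. The conservation law, the chain rule and all regularity are consequences. The proof also gives a characterization of Shannon's mutual information (Theorem 3.3).

Our second result, Theorem 3.4, solves the same problem in the second-order setting of [25]. Here uniqueness fails in a way that can be described completely. The extreme solutions come from the functions $-\lambda^{-1}\log(1-\lambda x)$ of the squared canonical correlations, for $\lambda\le1$, and their limits. This determines which spectral summaries can serve as causality measures.

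Section 2 reviews related work. Section 3 states the axioms and results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Related Work

### 2.1 Predictive and Interventional Criteria

For Gaussian processes, Geweke's measure is twice the transfer entropy [3]. Directed information in the two directions adds up to mutual information [12, 20, 22]. Theorem 3.1 can be read as a converse to this conservation law.

The closest uniqueness result we know is due to Jiao, Courtade, Venkat and Weissman [17]. They work on finite alphabets and assume that influence is a reduction in optimal expected prediction loss. A data processing axiom then selects logarithmic loss. We assume no predictive or other functional form. Janzing et al. [16] give postulates for interventional causal strength and construct a measure satisfying them, without a classification.

### 2.2 Axiomatic Characterizations of Information

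Characterizations in the tradition of Faddeev [10] assume a chain or grouping rule together with regularity; see [8] for a survey and [11] for mutual information. Nonnegativity cannot simply replace regularity [9]. Aczél, Forte and Ng [1] characterize combinations of the Shannon and Hartley entropies by additivity and subadditivity. Wilming, Gallego and Eisert [27] characterize relative entropy by data processing, additivity, superadditivity and continuity. As in [1], we play an inequality against additivity to obtain an identity. Our inequality is different and is derived from temporal order.

### 2.3 Spectral and Operator-Theoretic Approaches

Theorem 3.4 is analogous to Petz's classification of monotone metrics [23]. Links between inequalities for trace functions of principal submatrices and operator monotonicity appear in [2, 18]. Our problem concerns rows and columns of a rectangular matrix, and it leads to Brown's strongly operator convex functions [6, 7].

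## 3 Order-Constrained Framework

### 3.1 Basic Setup and Admissible Temporal Deformations

A *signal* $X=(X_t)_{t\in S_X}$ is a family of random elements of standard Borel spaces, indexed by a finite, possibly empty, set of real times. A *system* is a pair $(X,Y)$ of jointly distributed signals with $S_X\cap S_Y=\emptyset$. For series on a common grid, placing $Y_t$ just before $X_t$ excludes instantaneous dependence from the direction $X\to Y$. Placing it just after includes that dependence.

We write $X_{<t}$ and $X_{\le t}$ for tuples of past observations, and $UV$ for the pair $(U,V)$. An empty tuple is a constant. Shannon entropy and mutual information are denoted by $H$ and $I$. We consider three domains:

- $\mathfrak B$ consists of all systems with $I(X;Y)<\infty$.
- $\mathfrak F$ consists of all finitely valued systems. On this domain, noise is finitely valued.
- $\mathfrak G$ consists of the centered jointly Gaussian vector-valued systems whose canonical correlations are all below one. On this domain, functions are linear and noise is Gaussian.

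Three operations act on each domain.

*Deformation.* For an increasing homeomorphism $\sigma$ of $\mathbb R$, let $X^\sigma_{\sigma(t)}=X_t$. The deformation is admissible if $(X^\sigma,Y)$ is a system.

*Degradation.* A signal $X'$, with any time set disjoint from $S_Y$, is a causal degradation of $X$ if $X'_t=f_t(X_{\le t},N)$ for some noise $N$ independent of $(X,Y)$.

*Juxtaposition.* The signal $X\oplus\tilde X$ collects the observations of $X$ and $\tilde X$, pairing those made at the same time.

### 3.2 Axiomatic Characterization

Let $\mathcal C(X\to Y)$ be a real-valued function of the law of a system. We assume that it sees time only through order, so that $\mathcal C(X^\sigma\to Y^\sigma)=\mathcal C(X\to Y)$. We call $\mathcal C$ a *causality measure* if it satisfies the following axioms.

**Axiom 1 (Precedence).** Deleting a source observation that is later than every target observation leaves $\mathcal C(X\to Y)$ unchanged, and $\mathcal C(\emptyset\to Y)=0$.

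**Axiom 2 (Data processing).** If $X'$ is a causal degradation of $X$, then $\mathcal C(X'\to Y)\le\mathcal C(X\to Y)$.

**Axiom 3 (Trade-off).** No admissible deformation of $X$ strictly increases both $\mathcal C(X\to Y)$ and $\mathcal C(Y\to X)$.

**Axiom 4 (Additivity).** For independent systems whose juxtaposition is a system,
$$\mathcal C(X\oplus\tilde X\to Y\oplus\tilde Y)=\mathcal C(X\to Y)+\mathcal C(\tilde X\to\tilde Y).$$

**Theorem 3.1 (Uniqueness of directed information).** *On $\mathfrak B$, and also on $\mathfrak F$, the causality measures are exactly*
$$\mathcal C(X\to Y)=c\sum_{t\in S_Y}I(X_{<t};Y_t\mid Y_{<t}),\qquad c\ge0.$$

The first step of the proof removes time from the problem. Call a symmetric real function $T(U;V)$ of the law of a pair in the domain a *potential* if it has three properties:

- **(P1)** $T(U;V)=0$ for constant $U$, and $T(f(U,N);V)\le T(U;V)$ whenever $N$ is independent of $(U,V)$.
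- **(P2)** $T(U\tilde U;V\tilde V)=T(U;V)+T(\tilde U;\tilde V)$ for independent pairs $(U,V)$ and $(\tilde U,\tilde V)$.
- **(P3)** $T(UU';VV')+T(U;V)\ge T(UU';V)+T(U;VV')$.

Property (P1) implies $T\ge0$.

**Proposition 3.2 (Reduction to a potential).** *On each of the three domains, the formula*
$$\mathcal C(X\to Y)=\sum_{t\in S_Y}\big[T(X_{<t};Y_{\le t})-T(X_{<t};Y_{<t})\big]\tag{1}$$
*is a bijection between potentials and causality measures.*

Theorem 3.1 is therefore equivalent to the following statement.

**Theorem 3.3 (Uniqueness of mutual information).** *On $\mathfrak B$, and also on $\mathfrak F$, the potentials are exactly $T=cI$ with $c\ge0$.*

The proofs are in Appendices A and B.

### 3.3 The Second-Order Family

Let $\rho_i$ be the canonical correlations of a Gaussian pair. For $x\in[0,1)$ and $\lambda\in(-\infty,1]\setminus\{0\}$, put
$$h_\lambda(x)=-\frac{\log(1-\lambda x)}{\lambda},\qquad h_0(x)=x,\qquad h_{-\infty}(x)=\mathbf 1\{x>0\}.$$
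For $\lambda\in[-\infty,1]$, let $G_\lambda$ be given by (1) with $T=\sum_i h_\lambda(\rho_i^2)$.

**Theorem 3.4 (Second-order classification).** *The causality measures on $\mathfrak G$ are exactly*
$$\mathcal C=\int_{[-\infty,1]}\frac{G_\lambda}{h_\lambda(1/2)}\,m(d\lambda),$$
*where $m$ is a finite nonnegative Borel measure. The measure $m$ is determined by $\mathcal C$.*

Three members of the family have direct interpretations.

1. **Geweke's measure.** $G_1$ is twice the directed information. For nonsingular covariances,
$$G_1=\sum_t\log\frac{\det\operatorname{Var}(Y_t\mid Y_{<t})}{\det\operatorname{Var}(Y_t\mid Y_{<t},X_{<t})}.$$
2. **The Pierce–Haugh measure.** Let $\varepsilon_s$ and $\eta_t$ be the standardized innovations of $X$ and $Y$, each relative to its own past. Then $G_0=\sum_{s<t}\|\mathbb E\,\eta_t\varepsilon_s^\top\|_F^2$.
3. **Causal rank.** $G_{-\infty}$ adds up the increases in the rank of the cross-covariance of the two pasts that occur at target times.

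**Corollary 3.5 (Characterization of Geweke's measure).** *For a causality measure on $\mathfrak G$, the following are equivalent.*

*(a) It is a multiple of $G_1$.*

*(b) It extends to a causality measure on $\mathfrak B$.*

*(c) It is unchanged when linear functions of earlier target observations are added to source observations, whenever the result lies in $\mathfrak G$.*

**Remark 3.6 (Comparison with [25]).** The simulations in [25] use the spectral summaries $x$, $\log(x+\epsilon)$ and $x^2$. The first two are, up to affine changes, $h_0$ and $h_{-1/\epsilon}$. Theorem 3.4 excludes the third.

The theorem in [25, Section 3.7] identifies the criteria satisfying five axioms with the dispersions $\sup_\tau\varphi(C(\tau))-\inf_\tau\varphi(C(\tau))$ of an operator family. One axiom is monotonicity in the Loewner order. However, a two-lag family with values $A,B\succeq0$ is dominated by the constant family $A+B$, whose dispersion is zero. Monotonicity thus forces $\varphi$ to be constant. Conversely, $\max_\tau\operatorname{tr}C(\tau)$ satisfies the five axioms and is not a dispersion.

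### 3.4 Spectral Shift and Frequency-Domain Specialization

For a Gaussian pair, let $n_x(U;V)=\#\{i:\rho_i^2>x\}$. Define
$$\xi_{X\to Y}(x)=\sum_{t\in S_Y}\big[n_x(X_{<t};Y_{\le t})-n_x(X_{<t};Y_{<t})\big],\qquad 0<x<1.$$
Each summand is a spectral shift function in the sense of Krein.

**Proposition 3.7.** *(i) The function $\xi_{X\to Y}$ is nonnegative, and*
$$G_\lambda(X\to Y)=\int_0^1\frac{\xi_{X\to Y}(x)}{1-\lambda x}\,dx,\qquad-\infty<\lambda\le1.\tag{2}$$
*It vanishes almost everywhere if and only if $Y_t$ is independent of $X_{<t}$ given $Y_{<t}$, for every $t\in S_Y$.*

*(ii) Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process whose spectral density $f$ is bounded and has bounded inverse. Observe $t=1,\dots,n$, with $Y_t$ just before $X_t$. Then $\xi_{X\to Y}/n$ and $\xi_{Y\to X}/n$ have weak-star limits in $L^\infty(0,1)$, and these satisfy*
$$\bar\xi_{X\to Y}(x)+\bar\xi_{Y\to X}(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\#\{j:\gamma_j(\omega)>x\}\,d\omega\quad\text{a.e.}\tag{3}$$
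*Here the $\gamma_j$ are the eigenvalues of $f_{YY}^{-1}f_{YX}f_{XX}^{-1}f_{XY}$.*

Part (i) makes exact the idea in [25] that causality is spectral non-invariance, provided the operators are built from entire pasts. Integrating (3) against $(1-x)^{-1}$ recovers Geweke's decomposition of total dependence, with the instantaneous term counted in the direction $Y\to X$. That decomposition therefore holds, with nonnegative terms, separately at almost every level of coherence.

### 3.5 Relationship to Other Notions via Axiom Failures

Table 1 shows that none of the four axioms can be dropped.

**Table 1.** Functionals on $\mathfrak F$ that fail exactly one axiom.

| Functional | Axiom 1 | Axiom 2 | Axiom 3 | Axiom 4 |
|---|:-:|:-:|:-:|:-:|
| $I(X;Y)$ | × | ✓ | ✓ | ✓ |
| (1) with the Rényi divergence of order $1/2$ | ✓ | × | ✓ | ✓ |
| $\sum_t I(X_{<t};Y_t)$ | ✓ | ✓ | × | ✓ |
| (1) with the $\chi^2$ divergence | ✓ | ✓ | ✓ | × |

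Both divergences compare the joint law with the product of its marginals. The check marks in the first and third rows are immediate. Those in the other rows follow from the converse argument in Appendix A. For the last row, $\chi^2=\operatorname{tr}(\Pi_U\Pi_V)-1$, where $\Pi_U$ is conditional expectation given $U$. The gap in (P3) is then the trace of a product of two orthogonal projections, and so is nonnegative. No row is a multiple of directed information, so the crosses follow from Theorem 3.1.

The last row is the trace summary applied to a complete set of nonlinear features. Feature maps thus preserve the first three axioms for this summary, but lose additivity.

Theorem 3.1 also bears on the critique of transfer entropy in [15]. Take independent fair bits $Y_1$ and $X_2$, and let $Y_3=Y_1+X_2\bmod 2$. It is argued there that such dependence should not be attributed to the source alone. Any causality measure that assigns zero to this one system vanishes identically. Every nontrivial correction of that kind must therefore give up an axiom.

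## 4 Conclusion and Future Work

Four axioms determine the strength of directional dependence up to a unit. Restricting to covariances and linear operations enlarges the set of solutions to the mixtures in Theorem 3.4. The Geweke and Pierce–Haugh measures are then two extreme members of one family.

The axioms concern observational dependence and imply nothing about interventions. They are imposed on all finite windows, including nonstationary ones, and stationary rates arise as limits. We have not classified functionals defined only on stationary laws, where Axiom 1 has no direct meaning. That problem, and inference for the limiting spectral shift function, remain for future work.

## Appendix A: Proof of Proposition 3.2

Put $R(X,Y)=\mathcal C(X\to Y)+\mathcal C(Y\to X)$.

**Lemma A.1 (Conservation).** *$R$ is unchanged by admissible deformations of either signal.*

*Proof.* Let $a$ and $b$ be the changes in $\mathcal C(X\to Y)$ and $\mathcal C(Y\to X)$ when $X$ is replaced by $X^\sigma$. Since $\mathcal C$ sees only order, replacing $Y$ by $Y^{\sigma^{-1}}$ instead produces the same changes.

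Let $(\tilde X,\tilde Y)$ be an independent copy of $(X,Y)$ translated far into the future, and form the system $(X\oplus\tilde Y,\;Y\oplus\tilde X)$. For a large enough translation, a single admissible deformation of its source acts as $\sigma$ on $X$ and as the translate of $\sigma^{-1}$ on $\tilde Y$. By Axiom 4, it changes $\mathcal C$ by $a+b$ in both directions. Axiom 3 gives $a+b\le0$.

Applying this to $(X^\sigma,Y)$ and $\sigma^{-1}$ gives $a+b\ge0$. Deformations of $Y$ are covered by the symmetry of $R$. ∎

*From measures to potentials.* Define $T(U;V)$ as the value of $R$ for two single observations. By Lemma A.1, it is symmetric and does not depend on their times.

If all of $X$ precedes all of $Y$, Axiom 1 gives $R(X,Y)=\mathcal C(X\to Y)$. Let $\bar X$ be the single observation consisting of the whole tuple $X$. When placed between $X$ and $Y$, it is a degradation of $X$. When it is placed before $X$, the signal $X$ is a degradation of it. Axiom 2 and Lemma A.1 therefore give $R(X,Y)=R(\bar X,Y)$ for every system. Repeating the argument for $Y$ gives
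$$R(X,Y)=T(X;Y).$$
Properties (P1) and (P2) now follow from Axioms 1, 2 and 4.

We prove (1) by induction on the number of observations. If the last observation belongs to $X$, deleting it changes neither side. Suppose it belongs to $Y$, and let $Y^-$ be the rest of $Y$. Axiom 1 gives $\mathcal C(Y\to X)=\mathcal C(Y^-\to X)$. Hence
$$\mathcal C(X\to Y)=\mathcal C(X\to Y^-)+T(X;Y)-T(X;Y^-),$$
which completes the induction.

Finally, observe the target $V$, then the source $UU'$, then the target $V'$. By (1), the measure equals $T(UU';VV')-T(UU';V)$. Discarding $U'$ cannot increase it, and this is (P3).

*From potentials to measures.* Formula (1) satisfies Axiom 1. The sum of the two directions telescopes to $T(X;Y)$, which gives Axiom 3. Property (P2) gives Axiom 4.

For Axiom 2, apply (P3) with $U=X'_{<t}$, $U'=X_{<t}$, $V=Y_{<t}$ and $V'=Y_t$. By (P1), $UU'$ can be replaced by $X_{<t}$ in the resulting inequality. Thus no summand of (1) increases under degradation.

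A system with one source observation followed by one target observation recovers $T$, so the correspondence is bijective. ∎

## Appendix B: Proof of Theorem 3.3

Mutual information is a potential, because the gap in (P3) equals $I(U';V'\mid UV)$. Conversely, let $T$ be a potential on $\mathfrak B$ or $\mathfrak F$.

We use (P1) repeatedly in two forms. First, $T$ is unchanged by invertible recoding of either argument. Second, it is unchanged by deleting a component that can be regenerated, with the correct joint law, from the rest of that argument and independent noise. In particular, $T$ vanishes on independent pairs, and $T(W;WV)=T(W;W)$ for finitely valued $W$. Write $H_T(W)=T(W;W)$.

### B.1 Averaging over a Shared Variable

**Lemma B.1.** *Let $W$ take finitely many values, with positive probabilities $p_w$. Let $P_w$ be the law of $(U,V)$ given $W=w$. Then*
$$T(WU;WV)=H_T(W)+\sum_w p_w\,T(P_w).$$

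*Proof.* Write $PQ$ for the law obtained by stacking independent pairs with laws $P$ and $Q$, and $1$ for the law of a pair of constants. Fix $p_1,\dots,p_k$. For a list $\mathbf P=(P_1,\dots,P_k)$ of conditional laws in the domain, let $\phi(\mathbf P)=T(WU;WV)$. Lists are multiplied coordinatewise.

*Step 1: Increments increase.* Given $W$, take independent pairs $(U_P,V_P)$, $(U_Q,V_Q)$ and $(U_R,V_R)$ with laws prescribed by three lists $\mathbf P,\mathbf Q,\mathbf R$. Apply (P3) with
$$U=(W,U_R,U_P),\quad U'=U_Q,\qquad V=(W,V_R,V_Q),\quad V'=V_P.$$
In each of the four terms, a component whose partner is absent can be regenerated from $W$ and deleted. This gives
$$\phi(\mathbf{PQR})-\phi(\mathbf{QR})\ge\phi(\mathbf{PR})-\phi(\mathbf R).\tag{4}$$

*Step 2: Increments are constant.* Define $\bar{\mathbf Q}$ by $\bar Q_w=\prod_{v\ne w}Q_v$. Every coordinate of $\mathbf Q\bar{\mathbf Q}$ equals $L=Q_1\cdots Q_k$ after a reordering, which both arguments can perform because they contain $W$. The reordered pair is independent of $W$. By (P2), multiplying any list by $\mathbf Q\bar{\mathbf Q}$ therefore adds $T(L)$ to $\phi$. Using (4) twice,
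$$\phi(\mathbf P)-\phi(\mathbf 1)\le\phi(\mathbf{PQ})-\phi(\mathbf Q)\le\phi(\mathbf{PQ}\bar{\mathbf Q})-\phi(\mathbf Q\bar{\mathbf Q})=\phi(\mathbf P)-\phi(\mathbf 1).$$
Thus $\psi=\phi-\phi(\mathbf 1)$ satisfies
$$\psi(\mathbf{PQ})=\psi(\mathbf P)+\psi(\mathbf Q).\tag{5}$$

*Step 3: The weights are the probabilities.* Let $L$ now be any law in the domain. For probabilities $(p,1-p)$, define $\delta(p,L)=\psi(L,1)\ge0$, and put $\delta(1,L)=T(L)$.

For general $W$, we claim that $\psi(L,1,\dots,1)=\delta(p_1,L)$. Use $\mathbf 1\{W=1\}$ as the shared variable, and let $D$ be the law of $(W,W)$ given $W\ne1$. The increment in question is then $\phi(L,D)-\phi(1,D)$, and (5) proves the claim. The same holds in each coordinate, so (5) gives
$$\psi(\mathbf P)=\sum_w\delta(p_w,P_w).$$

Now take probabilities $(p,q,1-p-q)$ and the list $(L,L,1)$. Its increment is $\delta(p,L)+\delta(q,L)$. Alternatively, use $\mathbf 1\{W\le2\}$ as the shared variable, and let $D'$ be the law of $(W,W)$ given $W\le2$. The same increment is $\phi(LD',1)-\phi(D',1)=\delta(p+q,L)$. When $p+q=1$, the corresponding identity follows from (P2).

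Hence $\delta(\cdot,L)$ is additive and nonnegative on $(0,1]$. It is therefore linear, and $\delta(p,L)=pT(L)$. ∎

### B.2 Finite Alphabets

Taking $U=V$ in Lemma B.1 gives the chain rule
$$H_T(WU)=H_T(W)+\sum_wp_wH_T(U\mid W=w).\tag{6}$$

**Lemma B.2.** *For finitely valued $U,V,Z$, with $Z$ independent of $V$,*
$$H_T(U)+H_T(V)-H_T(UV)\le T(U;V)\le H_T(UZ)-H_T(Z).\tag{7}$$

*Proof.* The first inequality is (P3) with $U'=V$ and $V'=U$. For the second, apply (P3) to $(Z;V)$, adding $U$ on the left and $UZ$ on the right. This gives
$$H_T(UZ)+T(Z;V)\ge T(UZ;V)+H_T(Z).$$
Now use $T(Z;V)=0$ and $T(UZ;V)\ge T(U;V)$. ∎

**Lemma B.3.** *There is $c\ge0$ such that $H_T=cH$ on finitely valued variables.*

*Proof.* Let $f(x)$ be the value of $H_T$ on a Bernoulli$(x)$ variable. Take independent bits $V,Z$ and put $U=\min(V,Z)$. Since $H_T(V)+H_T(Z)=H_T(UVZ)$, the outer terms of (7) give
$$H_T(U)+H_T(UVZ)\le H_T(UV)+H_T(UZ).$$

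Expand this inequality by (6), conditioning on $U$. The event $U=1$ contributes nothing. Given $U=0$, the values $(0,1),(1,0),(0,0)$ of $(V,Z)$ can have any positive probabilities $a,b,1-a-b$, by a suitable choice of the two biases. We obtain
$$f(b)+(1-b)f\Big(\frac a{1-b}\Big)\le f(b)+f(a).$$
Together with $f\ge0=f(1)$, this shows that $f(x)/x$ is nonincreasing on $(0,1]$.

Let $\ell(n)$ be the value of $H_T$ on a uniform variable with $n$ values. By (6),
$$n\ell(n)-(n-1)\ell(n-1)=nf(1/n),\qquad n\ge2.$$
So $\ell(n)$ is the average of the first $n$ terms of the nondecreasing sequence $jf(1/j)$, and $\ell$ is nondecreasing. Also $\ell(mn)=\ell(m)+\ell(n)$ by (P2). Comparing $n^k$ with neighboring powers of $2$ and letting $k\to\infty$ gives $\ell(n)=c\log n$, with $c\ge0$.

For $0<j<n$, (6) gives
$$\ell(n)=f(j/n)+\tfrac jn\,\ell(j)+\tfrac{n-j}n\,\ell(n-j).$$
Thus $f$ is $c$ times the binary entropy at rational points. Monotonicity of $f(x)/x$ extends this to all points, and (6) extends it to all finite laws. ∎

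The left side of (7) now gives $T\ge cI$ on finite alphabets. For the reverse inequality we use the strong functional representation lemma of Li and El Gamal [19, Theorem 1]. For finitely valued $(U,V)$, it provides a finitely valued $Z$, jointly distributed with $(U,V)$ and independent of $V$, such that, in bits,
$$H(U\mid Z)\le I(U;V)+\log_2\big(I(U;V)+1\big)+4.$$
Apply it to $n$ independent copies of $(U,V)$. By (P2) and the right side of (7),
$$nT(U;V)\le c\,nI(U;V)+O(\log n).$$
Hence $T=cI$ on finite alphabets. This proves the theorem on $\mathfrak F$.

### B.3 General Alphabets

**Lemma B.4.** *On $\mathfrak B$, there is $K<\infty$ such that $T\le KI$.*

*Proof.* Suppose that $T/(1+I)$ is unbounded. For $j\ge1$, choose laws $P_j$ with $T(P_j)\ge4^j(1+I(P_j))$, and set
$$p_j=\frac{2^{-j}}{1+I(P_j)}.$$
With probability $p_j$, let $W=j$ and draw $(U,V)$ from $P_j$. On the remaining event, let $W=0$ and let $U,V$ be constant. Then
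$$I(WU;WV)=H(W)+\sum_jp_jI(P_j)<\infty.$$
Lemma B.1, with the shared variable $\mathbf 1\{W=j\}$, gives $T(WU;WV)\ge p_jT(P_j)\ge2^j$ for every $j$. This contradicts the finiteness of $T$.

Thus $T\le K(1+I)$ for some $K$. Apply this to $n$ independent copies, divide by $n$, and let $n\to\infty$. ∎

Let $W$ be a finitely valued function of $U$. Apply (P3) to $(W;V)$, adding $U$ on the left and $W$ on the right. With Lemmas B.1 and B.4, this gives
$$T(U;V)-T(W;V)\le T(WU;WV)-H_T(W)\le K\,I(U;V\mid W).$$
The last term equals $K[I(U;V)-I(W;V)]$. Repeat the argument for the pair $(W;V)$ and a finitely valued function $W'$ of $V$. Since $T(W;W')=cI(W;W')$, we obtain
$$cI(W;W')\le T(U;V)\le cI(W;W')+K\big[I(U;V)-I(W;W')\big].$$
Mutual information is the supremum of $I(W;W')$ over such quantizations [14]. Hence $T(U;V)=cI(U;V)$. This proves Theorem 3.3, and Theorem 3.1 follows from Proposition 3.2. ∎

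## Appendix C: Proofs for the Second-Order Family

### C.1 A Representation Lemma

The next lemma is due to Brown [6]; see also [7]. We include its short derivation from classical results.

**Lemma C.1.** *Let $g\ge0$ be smooth on $(0,1)$. Suppose that $g(M_{11})\oplus0\preceq g(M)$ for all real symmetric $0\prec M\prec I$ and all leading principal blocks $M_{11}$. Then*
$$g(x)=\alpha+\int_{\mathbb R\setminus(0,1)}\frac{\nu(dr)}{|r-x|}$$
*for some $\alpha\ge0$ and some nonnegative measure $\nu$.*

*Proof.* Suppose that $g(x_0)=0$. Any other $x\in(0,1)$ is the upper left entry of a $2\times2$ matrix $0\prec M\prec I$ with an eigenvector $y$ for the eigenvalue $x_0$ such that $y_1\ne0$. Testing the hypothesis on $y$ gives $g(x)=0$. We may therefore assume $g>0$.

Put $k=1/g$. Taking a Schur complement in the hypothesis and inverting gives $k(M)_{11}\preceq k(M_{11})$. Applying this to block rotations of $A\oplus B$ shows that $k$ is operator concave. Complex Hermitian matrices are covered by their real representations.

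By the theorems of Bendat–Sherman and Löwner [4; 5, Chapter V], the function $-[k(x)-k(\frac12)]/(x-\frac12)$ is analytic on $(0,1)$ and extends to a Pick function, that is, an analytic function with nonnegative imaginary part on the upper half-plane. Add the Pick function $-k(\frac12)/(x-\frac12)$ and take the negative reciprocal. It follows that $(x-\frac12)g(x)$ is a Pick function that is real and analytic on $(0,1)$ and vanishes at $\frac12$. Its Nevanlinna representation gives
$$g(x)=\alpha+\int_{\mathbb R\setminus(0,1)}\frac{\nu_0(dr)}{(r-x)(r-\frac12)},$$
with $\alpha\ge0$ and $\nu_0\ge0$. This has the stated form. ∎

### C.2 Proof of Theorem 3.4

*Step 1: Spectral form.* Let $T$ be a potential on $\mathfrak G$. Choose orthonormal bases of the linear spans of $V$ and $U$, and let $A$ be their cross-covariance matrix. By the singular value decomposition, (P1) and (P2),
$$T(U;V)=F(A):=\operatorname{tr}h(A^\top A).$$
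Here $h(x)$ is the potential of a scalar pair with squared correlation $x$. By (P1), $h$ is nondecreasing and $h(0)=0$.

Every real matrix with $\|A\|<1$ arises in this way. Using nested bases, (P3) becomes
$$F\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}+F(A_{11})\ge F\begin{pmatrix}A_{11}&A_{12}\end{pmatrix}+F\begin{pmatrix}A_{11}\\A_{21}\end{pmatrix}.\tag{8}$$

*Step 2: Smoothing.* Let $\eta_\epsilon$ be a smooth probability density supported in $(1-\epsilon,1)$, and put
$$h^\epsilon(x)=\int h(sx)\,\eta_\epsilon(s)\,ds.$$
This function is smooth on $(0,1)$, nondecreasing, and zero at $0$. It satisfies (8), since (8) applies to each matrix $\sqrt s\,A$.

Let $0\prec M\prec I$. Append the row $\sqrt t\,y^\top$ to $M^{1/2}$, and apply (8) to this row and any leading set of columns. For small $t>0$,
$$\operatorname{tr}h^\epsilon(M+tyy^\top)-\operatorname{tr}h^\epsilon(M)\ge\operatorname{tr}h^\epsilon(M_{11}+ty_1y_1^\top)-\operatorname{tr}h^\epsilon(M_{11}),$$
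where $y_1$ is the corresponding part of $y$. Divide by $t$ and let $t\downarrow0$. With $g=(h^\epsilon)'$, we get $y^\top g(M)y\ge y_1^\top g(M_{11})y_1$. Thus Lemma C.1 applies.

*Step 3: Representation.* Put $k_\lambda=h_\lambda/h_\lambda(\frac12)$. The function $k_\lambda(x)$ is jointly continuous on $[-\infty,1]\times(0,1)$.

Integrate the formula in Lemma C.1 from $0$ to $x$. The result is finite, so $\nu$ has no atom at $0$. Each $r\neq0$ contributes a positive multiple of $h_{1/r}$, and $\alpha$ contributes a multiple of $h_0$. The jump of $h^\epsilon$ at zero contributes a multiple of $h_{-\infty}$. Therefore
$$h^\epsilon=\int k_\lambda\,m_\epsilon(d\lambda),\qquad m_\epsilon([-\infty,1])=h^\epsilon(\tfrac12)\le h(\tfrac12).$$

Take a weak subsequential limit $m$ as $\epsilon\downarrow0$. Then $h(x-)=\int k_\lambda(x)\,m(d\lambda)$ on $(0,1)$. The right side is continuous and $h$ is monotone, so the identity holds for $h(x)$ itself. Formula (1) gives the representation of $\mathcal C$.

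*Step 4: Uniqueness.* The mass of $m$ at $-\infty$ is $h(0+)$. For finite $\lambda$, put $z=\lambda/(1-\lambda/2)\in(-2,2]$. Then
$$h'(x)=\int\frac{\tilde m(dz)}{1-z(x-\frac12)},$$
where $\tilde m$ is the image of the finite measure $m(d\lambda)/[h_\lambda(\frac12)(1-\lambda/2)]$ on $(-\infty,1]$. The Taylor coefficients of $h'$ at $\frac12$ are the moments of $\tilde m$. Since its support is bounded, they determine $\tilde m$ and hence $m$.

*Step 5: Converse.* Each $h_\lambda$ gives (P2). Linear degradation of $U$ decreases $AA^\top$ in the Loewner order, so (P1) follows from the monotonicity of $h_\lambda$.

By telescoping, it suffices to check (8) for one added row and one added column. Let $\lambda$ be finite and nonzero, and put
$$B(A)=\begin{pmatrix}I&A\\\lambda A^\top&I\end{pmatrix},\qquad \tilde A=\begin{pmatrix}A&u\\v^\top&w\end{pmatrix}.$$
Then $\det B(A)=\det(I-\lambda A^\top A)>0$ and $F(A)=-\lambda^{-1}\log\det B(A)$. The Schur complement of $B(A)$ in $B(\tilde A)$ is
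$$\begin{pmatrix}a&e\\\lambda e&b\end{pmatrix},\qquad e=w+\lambda v^\top(I-\lambda A^\top A)^{-1}A^\top u.$$
Here $a,b>0$ are the determinant ratios for adding only the row and only the column. The gap in (8) is therefore
$$-\frac1\lambda\log\Big(1-\frac{\lambda e^2}{ab}\Big),$$
which is nonnegative for either sign of $\lambda$. The cases $\lambda=0$ and $\lambda=-\infty$ follow by taking limits of $k_\lambda$. Properties (P1)–(P3) pass to mixtures, and Proposition 3.2 completes the proof. ∎

### C.3 Proof of Corollary 3.5

Since $G_1$ is twice the directed information, Theorem 3.1 shows that (a) and (b) are equivalent. The operation in (c) preserves $I(X_{<t};Y_t\mid Y_{<t})$, so (a) implies (c).

Assume (c), and let $h$ be as in Section C.2. Take standard normal observations $Y_1,X_2,Y_3$, with $Y_1$ independent of $(X_2,Y_3)$ and $\operatorname{Corr}(X_2,Y_3)^2=x$. By (1), the measure equals $h(x)$. Adding $\sqrt{s/(1-s)}\,Y_1$ to $X_2$ changes it to $h(s+(1-s)x)-h(s)$. Equality for all $s,x\in[0,1)$ says that $u\mapsto h(1-e^{-u})$ is additive. This function is monotone, hence linear, which gives (a). ∎

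### C.4 Proof of Proposition 3.7

(i) Adding a $d$-dimensional target observation adds a positive semidefinite matrix of rank at most $d$ to $A^\top A$. Each summand of $\xi_{X\to Y}$ therefore lies in $[0,d]$. Formula (2) follows from
$$\sum_ih_\lambda(\rho_i^2)=\int_0^1\frac{n_x}{1-\lambda x}\,dx.$$
In particular, $\xi_{X\to Y}$ vanishes almost everywhere exactly when $G_1=0$, which is the stated conditional independence.

(ii) For $0<\lambda<1$, multiply the cross-spectrum by $\sqrt\lambda$. The new spectral density is a convex combination of $f$ and its block diagonal, so it is bounded and has bounded inverse. All squared canonical correlations are multiplied by $\lambda$. Hence $\lambda G_\lambda$ is Geweke's measure for the new process.

Finite-past prediction error covariances converge to positive definite limits, so $G_\lambda/n$ converges in each direction. By the Szegő–Kolmogorov formula, the two limits add up to
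$$\frac1{2\pi}\int_{-\pi}^\pi\sum_jh_\lambda(\gamma_j(\omega))\,d\omega.$$
This is the integral of the right side of (3) against $(1-\lambda x)^{-1}$.

The functions $\xi/n$ are uniformly bounded by part (i). The functions $(1-\lambda x)^{-1}$, $0<\lambda<1$, span a dense subspace of $L^1(0,1)$, because a bounded function orthogonal to all of them has vanishing moments. Formula (2) now gives both the weak-star convergence and (3).

Finally, the bounds on $f$ keep all canonical correlations uniformly below one. The convergence therefore also holds against $(1-x)^{-1}$, as used in Section 3.4. ∎
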